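\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\title{A note on the sharp separation threshold for OMP\\ in signal space methods}
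\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signal space methods in compressive sensing must repeatedly find the few dictionary atoms that make up a given vector, and Orthogonal Matching Pursuit (OMP) is a common tool for this task. For the $\rho$ times overcomplete Fourier dictionary, Gu, Needell and Tu proved that OMP finds $k$ atoms exactly if they are far enough apart. Their condition, like its successors, needs a separation of order at least $\rho^3\log k$, and their theorem needs coefficients of order $\rho^2$ times the noise level. In this note we determine the true threshold. For every integer $\rho\ge2$ and every $k\ge2$, we locate the necessary and sufficient separation within $4\rho$ of an explicit number, which behaves like $(12/\pi^2)\rho^2\log k$. We also show that coefficients of order $\rho$ times the noise level suffice, with a constant that for large separations tends to the best one possible for any algorithm. The guarantee holds for non-integer $\rho\ge2$ as well, and we find the sharp leading constant when $\rho$ approaches an irrational number.
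\end{abstract}

\section{Introduction}

Compressive sensing (CS) recovers a signal $\bx\in\C^n$ from a small number of linear measurements $\bA\bx$ by exploiting sparsity. One assumes that $\bx=\bD\balpha$, where $\bD\in\C^{n\times d}$ is a known dictionary and $\balpha$ has at most $k$ nonzero entries. When $\bD$ is unitary, both $\ell_1$-minimization \cite{CRT06} and greedy methods \cite{TG07,NT09} are well understood.

Sums of sinusoids do not fit this setting, because their frequencies seldom lie on the grid of the discrete Fourier transform (DFT). The usual remedy is to refine the grid by a factor $\rho=d/n$, called the \emph{redundancy}. Neighboring columns of the resulting overcomplete DFT dictionary have correlation $1-O(\rho^{-2})$, so guarantees that rest on incoherence or on the restricted isometry property are lost. Recovery then depends on where the nonzero entries of $\balpha$ lie, and above all on the minimum distance $h$ between them.

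\section{Signal Space Methods}

Davenport, Needell and Wakin \cite{DNW13} introduced Signal Space CoSaMP (SSCoSaMP) for redundant dictionaries. Each of its iterations calls a subroutine that approximates a vector by a few columns of $\bD$; see \cite{GN15} for conditions on the subroutine that ensure convergence. In experiments with the overcomplete DFT, OMP is a good subroutine for separated supports and a poor one for clustered supports \cite{DNW13}.

We recall the method. Let $\bphi_j$ be the columns of $\bD$, and let $\cP_\Gamma$ be the orthogonal projection onto the span of those indexed by $\Gamma$. Given a vector $\bx$ and a noise level $\varepsilon\ge0$, OMP starts from $\Gamma=\varnothing$ and $\br=\bx$. While $\|\br\|_2>\varepsilon$, it adds to $\Gamma$ an index that maximizes $|\bphi_j^*\br|$ and sets $\br=\bx-\cP_\Gamma\bx$. We say that OMP \emph{recovers} $\Omega$ if it halts with $\Gamma=\Omega$, however ties are broken.

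To explain the experiments, Gu, Needell and Tu \cite{GNT15} proved that OMP recovers separated supports from $\bx=\bD\balpha+\be$ (Proposition~\ref{prop:old} below). Their argument builds on the exact recovery condition of Tropp \cite{Tro04} and its noisy form due to Cai and Wang \cite{CW11}, and verifies that condition by summing absolute correlations. The same device underlies the weak exact recovery condition of Dossal and Mallat \cite{DM05}, whose cubic dependence on $\rho$ was pointed out in \cite[Sec.~1.9]{CFG14}. Recently, Makurin, Malykhin, Ryutin and Temlyakov \cite[Thm.~1.2]{MMRT26} obtained a guarantee for OMP aimed at the same dictionary, with noise measured in the weaker norm $\|\bD^*\be\|_\infty$. They assume $\mu+2\mu^+<1$, where $\mu$ bounds the coherence and $\mu^+$ bounds the sum of the absolute correlations of any atom with the support, the largest one omitted. As we check below, the hypotheses of \cite{GNT15} and \cite{MMRT26} both need $h\gtrsim\rho^3\log k$ in the worst case.

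Smaller separations are known to suffice for other algorithms. Without noise, $\ell_1$-minimization needs only $h\gtrsim\rho$ \cite{CFG14}. Band exclusion makes OMP locate the support approximately \cite{FL12}, and a windowed variant with a sliding step recovers frequencies at separation of order $\rho$ \cite{HHWZ22}. The last paper also shows that the first choice of unmodified OMP is approximately correct when $h\gtrsim\rho\log k$. To our knowledge, the separation at which OMP itself becomes exact has not been determined, even in order of magnitude.

\subsection{Contribution}

We determine this separation. For integer $\rho\ge2$, the least $h$ that guarantees recovery of every $k$-sparse signal lies in $(h_0-\rho,\,h_0+4\rho]$, where
\begin{equation}\label{eq:h0}
h_0:=\frac{\rho\,L_k}{\csc(\pi/\rho)-\rho/\pi},\qquad L_k:=\frac1k\sum_{j=1}^{k-1}\csc\frac{\pi j}{k}=\frac2\pi\log k+O(1)
\end{equation}
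(Corollary~\ref{cor:threshold}). Thus $h_0\sim(12/\pi^2)\rho^2\log k$ as $\rho,k\to\infty$. The upper bound comes from Theorem~\ref{thm:main}, which has explicit constants, holds for all $d\ge2n$, and allows noise and any dynamic range. It gains a factor of order $\rho$ over \cite{GNT15} in both the separation and the size of the coefficients. Theorem~\ref{thm:converse} shows that neither gain can be increased. Theorem~\ref{thm:general} gives the sharp constant for irrational limiting redundancy, where a different formula applies.

\section{Analytical Justification}

Throughout, $n\ge2$, $\rho=d/n\ge2$ and $a:=\pi/\rho$. OMP is unaffected when columns are multiplied by unimodular scalars, so we may take the columns of the overcomplete DFT to be
\[
\bphi_j=n^{-1/2}\big(e^{-\mathrm{i}aju_l}\big)_{l=0}^{n-1},\qquad u_l:=\frac{2l-n+1}{n}\in(-1,1).
\]
We use this formula for all integers $j$. Since $\bphi_{j+d}=\pm\bphi_j$, indices that agree modulo $d$ name the same atom, and distances between indices are cyclic. The inner products are real: $\bphi_t^*\bphi_{t'}=K(t-t')$, where
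\begin{equation}\label{eq:K}
K(j)=\frac1n\sum_{l=0}^{n-1}\cos(aju_l)=\frac{\sin aj}{S(j)},\qquad S(x):=n\sin\frac{\pi x}{d},
\end{equation}
the second formula holding when $d\nmid j$. The function $S$ is odd, $a$-Lipschitz, concave on $[0,d]$ and increasing on $[0,d/2]$, and $S(d-x)=S(x)$. Moreover
\begin{equation}\label{eq:S}
\frac{2x}{\rho}\le S(x)\le\frac{\pi x}{\rho}\quad(0\le x\le d/2),\qquad \big||S(x)|-|S(y)|\big|\le|S(x-y)|\quad(x,y\in\mathbb R).
\end{equation}
Let $\mu:=K(1)<1$ be the correlation of neighboring atoms. As $\csc a-1/a$ increases on $(0,\pi/2]$,
\begin{equation}\label{eq:mu}
\mu\ge\frac{\sin a}{a}\ge\frac2\pi,\qquad \frac{1-\mu}{\sin a}\le\csc a-\frac1a\le1-\frac2\pi<\frac38 .
\end{equation}
The first formula in \eqref{eq:K} shows that $1-\mu$ is of exact order $\rho^{-2}$.

\subsection{OMP as a projection}

We fix integers $k\ge2$ and $h\ge1$ with $kh\le d$, and write $\Delta:=h/\rho$. Note that $n\ge k\Delta$.

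\begin{defn}[Separated supports]
A nonempty index set is \textnormal{$(k,h)$-separated} if it has at most $k$ elements, any two at cyclic distance at least $h$. A vector is $(k,h)$-separated if its support is. We set
\[
\tau=\tau(k,h):=\sum_{q=1}^{k-1}\frac{1}{S(\lceil q/2\rceil h)}.
\]
\end{defn}

If $\Omega$ is $(k,h)$-separated and $t\in\Omega$, the $q$th closest other element is at distance at least $\lceil q/2\rceil h$ from $t$. Hence
\begin{equation}\label{eq:rowsum}
\sum_{t'\in\Omega\setminus\{t\}}|K(t-t')|\le\sum_{t'\in\Omega\setminus\{t\}}\frac1{|S(t-t')|}\le\tau .
\end{equation}

The result that we improve is the following.

\begin{prop}[Main theorem of \cite{GNT15}]\label{prop:old}
Let $\eta$ and $\eta'$ be the largest values of $\sum_{t\in\Omega\setminus\{s\}}|K(t-s)|$ over $(k,h)$-separated sets $\Omega$ of size $k$, with $s\in\Omega$ and with $s\notin\Omega$ respectively. Suppose that $\eta+\eta'<1$ and $\|\be\|_2<\varepsilon$. If $\balpha$ has such a support and its nonzero entries have magnitude at least $2\varepsilon/(1-\eta-\eta')$, then OMP recovers the support from $\bD\balpha+\be$.
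\end{prop}

Since $\eta'\ge\mu\ge1-\pi^2/(6\rho^2)$, this asks for magnitudes of at least $2\varepsilon/(1-\mu)\ge12\rho^2\varepsilon/\pi^2$. To see what it asks of $h$, let $\rho$ be an integer, let $n$ be large, and put $h'=\rho\lceil h/\rho\rceil$. The support formed by $0$ and the first $k-1$ of the points $\pm(jh'+\lfloor\rho/2\rfloor)$, $j\ge1$, has $\sum_{t\ne0}|K(t)|\ge\rho\log k/(4(h+2\rho))$. So $\eta+\eta'<1$ forces $h+2\rho>\frac17\rho^3\log k$. The hypothesis of \cite{MMRT26}, applied to this support, forces the same.

We will work directly with the quantity in Tropp's condition \cite{Tro04}.

\begin{defn}[Recovery coefficient]
If $\bG:=\bD_\Omega^*\bD_\Omega$ is invertible and $s\notin\Omega$, let $\Lambda_s:=\|\bc\|_1$, where $\bc=\bD_\Omega^\dagger\bphi_s$ is the real vector solving
\begin{equation}\label{eq:normal}
\sum_{t'\in\Omega}K(t-t')c_{t'}=K(t-s),\qquad t\in\Omega .
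\end{equation}
\end{defn}

Our first lemma follows the arguments of \cite[Thm.~4.2]{Tro04} and \cite{CW11}. It also uses the fact that an atom close to the span of the support is almost blind to the noise orthogonal to that span.

\begin{lem}\label{lem:omp}
Let $\balpha$ have support $\Omega$, let $0<\lambda\le\lambda_{\min}(\bG)$, and let $W\ge2$. Suppose that $\Lambda_s<1$ and $\|(\bI-\cP_\Omega)\bphi_s\|_2\le W(1-\Lambda_s)$ for all $s\notin\Omega$. If $\|\be\|_2\le\varepsilon$ and $A:=\min_{t\in\Omega}|\alpha_t|>\varepsilon\sqrt{1+W^2}/\lambda$, then OMP recovers $\Omega$ from $\bD\balpha+\be$.
\end{lem}

\begin{proof}
Put $\be_1=\cP_\Omega\be$, $\be_2=\be-\be_1$ and $\widetilde\balpha=\balpha_\Omega+\bD_\Omega^\dagger\be_1$. Suppose that the current set $\Gamma$ is a proper subset of $\Omega$, and let $R=\Omega\setminus\Gamma$. The residual is $\br=\bu+\be_2$, where $\bu=(\bI-\cP_\Gamma)\bD_R\widetilde\balpha_R$ lies in the range of $\bD_\Omega$. For every $\bv$,
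\[
\|(\bI-\cP_\Gamma)\bD_R\bv\|_2^2=\min_{\bv'}\|\bD_R\bv+\bD_\Gamma\bv'\|_2^2\ge\lambda\|\bv\|_2^2 ,
\]
so $\|\bD_R^*\bu\|_2\ge\lambda\|\widetilde\balpha_R\|_2$. Using $\|\bD_\Omega^\dagger\be_1\|_2\le\lambda^{-1/2}\|\be_1\|_2$ and $\lambda\le1$, we get
\[
M:=\|\bD_\Omega^*\br\|_\infty=\|\bD_R^*\bu\|_\infty\ge\lambda\min_{t\in R}|\widetilde\alpha_t|\ge\lambda A-\|\be_1\|_2 .
\]
By Cauchy--Schwarz, $\|\be_1\|_2+W\|\be_2\|_2\le\varepsilon\sqrt{1+W^2}<\lambda A$, so $M>W\|\be_2\|_2$. For $s\notin\Omega$ we have $\bphi_s^*\bu=\bc^*\bD_\Omega^*\bu$, and therefore
\[
|\bphi_s^*\br|\le\Lambda_sM+(1-\Lambda_s)W\|\be_2\|_2<M .
\]
Also $\|\br\|_2\ge M\ge\lambda A-\varepsilon>\varepsilon$. Hence OMP continues, and it selects an index in $R$. Once $\Gamma=\Omega$, the residual is $\be_2$ and OMP halts.
\end{proof}

To bound the spectrum of $\bG$ we use the inequality of Montgomery and Vaughan \cite[Thm.~1]{MV74}: if the real numbers $x_p$ are at least $\delta$ apart modulo $1$, then for all complex $z_p$,
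\[
\Big|\sum_{p\ne q}z_p\overline{z_q}\csc\pi(x_p-x_q)\Big|\le\delta^{-1}\sum_p|z_p|^2 .
\]
Take $x_t=t/d$ and $z_t=v_te^{\mathrm iat}$ with $v_t$ real, and keep the imaginary part. For every $(k,h)$-separated set this gives the familiar large sieve bound (compare \cite{Moi15})
\begin{equation}\label{eq:sieve}
\|\bG-\bI\|_2\le1/\Delta .
\end{equation}

The next lemma is the key step. It turns \eqref{eq:sieve} into an $\ell_1$ estimate while keeping track of the phases $at$. The identity in its proof is a discrete form of the IMS localization formula from spectral theory \cite[Ch.~3]{CFKS87}.

\begin{lem}\label{lem:weighted}
Let $\Delta>1$, let $\Omega\ni0$ be $(k,h)$-separated, and let $\Omega'=\Omega\setminus\{0\}$ be nonempty. For real numbers $(c_t)_{t\in\Omega'}$ put $g=\sum_{t\in\Omega'}|c_t|$ and $b_t=\sum_{t'\in\Omega'}K(t-t')c_{t'}$. Then
\[
(1-1/\Delta)\,g\le\tau\max_{t\in\Omega'}\big(|S(t)b_t|+g\,|\sin at|\big).
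\]
\end{lem}

\begin{proof}
Let $w_t=|S(t)|$. All sums are over $\Omega'$. Since $K$ is even,
\[
\sum_tw_tc_tb_t=\sum_{t,t'}\sqrt{w_tw_{t'}}\,c_tc_{t'}K(t-t')+\sum_{t<t'}\big(\sqrt{w_t}-\sqrt{w_{t'}}\big)^2c_tc_{t'}K(t-t').
\]
By \eqref{eq:sieve}, the first sum on the right is at least $(1-1/\Delta)\sum_tw_tc_t^2$. By Cauchy--Schwarz and \eqref{eq:rowsum}, $\sum_tw_tc_t^2\ge g^2/\tau$. In the second sum, \eqref{eq:S} gives $(\sqrt{w_t}-\sqrt{w_{t'}})^2\le|w_t-w_{t'}|\le|S(t-t')|$, and so
\[
\big(\sqrt{w_t}-\sqrt{w_{t'}}\big)^2|K(t-t')|\le|\sin a(t-t')|\le|\sin at|+|\sin at'| .
\]
The second sum is thus at most $g\sum_t|c_t||\sin at|$ in absolute value. Altogether
\[
(1-1/\Delta)\,g^2/\tau\le\sum_t|c_t|\big(w_t|b_t|+g|\sin at|\big),
\]
which implies the claim.
\end{proof}

We also need some elementary facts about $K$. For integers $1\le s\le\rho$, let $Y_s:=\sin a$ if $s=1$ and $\rho$ is an integer, and $Y_s:=2\sin(as/2)$ otherwise. In this range $as\le2Y_s$, and $0\le K(s)\le\mu$ by \eqref{eq:K}.

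\begin{lem}\label{lem:trig}
Let $s$ and $t$ be integers.
\begin{itemize}
\item[(a)] If $1\le s\le\rho$, then $|\sin a(t-s)-K(s)\sin at|+(1-K(s))|\sin at|\le Y_s$.
\item[(b)] If $2\le s\le\rho$, then $(1-K(s))/Y_s\ge(1-\mu)/\sin a$.
\item[(c)] If $n\ge5$ and $\rho\le s\le d/2$, then $|K(s)|\le1/4$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $x=as$, and let $y\in[0,\pi)$ be congruent to $at$ modulo $\pi$. The left side is the larger of
\[
(1+\cos x-2K(s))\sin y-\sin x\cos y\qquad\text{and}\qquad2\sin(x/2)\cos(y-x/2).
\]
Since $2K(s)\ge2\sin x/x\ge1+\cos x$ on $(0,\pi]$, the first is at most $\sin x\le Y_s$. The second is at most $2\sin(x/2)$. If $s=1$ and $\rho$ is an integer, then $y$ is a multiple of $a$. In that case $\cos(y-a/2)\le\cos(a/2)$, and the second is at most $\sin a$.

(b) By \eqref{eq:K}, the left side equals $\frac1n\sum_l\sin^2(u_ly)/\sin y$ with $y=as/2\in[a,\pi/2]$. Each term is nondecreasing in $y$, because $u\cot uy\ge\cot y$ for $0<u\le1$. At $y=a$ we have $\sin^2(u_la)\ge1-\cos(u_la)$, and the average of the right side is $1-\mu$.

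(c) Put $x=s/\rho$. If $x\ge2$, then $S(s)\ge4$ by \eqref{eq:S}. If $1\le x\le2$, then $S(s)=n\sin(\pi x/n)\ge5\sin(\pi x/5)$. With $y=\cos(2\pi x/5)$ this gives
\[
|K(s)|\le\frac{-\sin\pi x}{5\sin(\pi x/5)}=\frac{1-2y-4y^2}{5}\le\frac14 .\qedhere
\]
\end{proof}

\subsubsection{Guarantees for OMP}

Recovery is governed by the ratio $B_0$ below. For $\Delta>3$ we also define two slightly larger quantities:
\begin{equation}\label{eq:B}
B_0:=\frac{\tau\sin a}{1-\mu},\qquad B_1:=\frac{B_0}{1-3/\Delta},\qquad
B:=\begin{cases}B_1&\text{if $\rho$ is an integer},\\ B_1/\cos(a/2)&\text{otherwise.}\end{cases}
\end{equation}
The following is our main result.

\begin{thm}\label{thm:main}
Let $d\ge2n$ and $h>3\rho$, and suppose that $B<1$. Let $\balpha$ be $(k,h)$-separated with support $\Omega$, and let $\|\be\|_2\le\varepsilon$. Then OMP recovers $\Omega$ from $\bD\balpha+\be$ provided that
\begin{equation}\label{eq:amp}
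\min_{t\in\Omega}|\alpha_t|>\frac{\varepsilon}{(1-B)(1-\rho/h)}\sqrt{\frac{2}{1-\mu}} .
\end{equation}
\end{thm}

Translating or reflecting all indices changes no inner product. To study an index outside $\Omega$, we may therefore assume that it is an integer $s\in[1,d/2]$ and that $0$ is a closest element of $\Omega$ to it. The theorem rests on the following bounds.

\begin{lem}\label{lem:erc}
Let $\Delta>3$ and $B_1\le\theta<1$. Let $\Omega$ be $(k,h)$-separated, with $s$ normalized as above.
\begin{itemize}
\item[(a)] If $2\le s\le\rho$, or if $s=1$ and $B\le\theta$, then $\Lambda_s\le K(s)+\theta(1-K(s))$.
\item[(b)] If $s>\rho$, then $\Lambda_s\le(1+\theta)/2$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The case $\Omega=\{0\}$ is trivial. Otherwise represent $\Omega'=\Omega\setminus\{0\}$ in $[h,d-h]$, let $\bc$ solve \eqref{eq:normal}, and put $g=\sum_{t\in\Omega'}|c_t|$. Since $|K(t)|\le1/(2\Delta)$ on $\Omega'$, equation \eqref{eq:normal} at $t=0$ gives $|c_0-K(s)|\le g/(2\Delta)$. Hence
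\[
\Lambda_s\le K(s)+\gamma\,(1-K(s)),\qquad\text{where}\quad\gamma:=\Big(1+\frac1{2\Delta}\Big)\frac{g}{1-K(s)},
\]
and it suffices to show that $\gamma\le\theta$.

By the remaining equations in \eqref{eq:normal}, Lemma~\ref{lem:weighted} applies with $b_t=K(t-s)-c_0K(t)$. We have
\[
S(t)b_t=\sin a(t-s)-c_0\sin at+\frac{S(t)-S(t-s)}{S(t-s)}\,\sin a(t-s).
\]
As $S(t-s)\ge S(h-\rho)\ge2(\Delta-1)$, the last term is at most $as/(2(\Delta-1))\le Y_s/(\Delta-1)$ in absolute value. Replacing $c_0$ by $K(s)$ and using Lemma~\ref{lem:trig}(a), we obtain
\begin{align*}
|S(t)b_t|+g|\sin at|&\le|\sin a(t-s)-K(s)\sin at|+\gamma(1-K(s))|\sin at|+\frac{Y_s}{\Delta-1}\\
&\le\max(1,\gamma)\,\frac{Y_s}{1-1/\Delta}.
\end{align*}
Lemma~\ref{lem:weighted} now yields
\[
\gamma\le\max(1,\gamma)\,\frac{\tau Y_s}{1-K(s)}\cdot\frac{1+1/(2\Delta)}{(1-1/\Delta)^2}\le\max(1,\gamma)\,\frac{\tau Y_s}{(1-K(s))(1-3/\Delta)} .
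\]
The last fraction equals $B$ if $s=1$. It is at most $B_1$ if $s\ge2$, by Lemma~\ref{lem:trig}(b). Thus $\gamma\le\theta\max(1,\gamma)$, and $\theta<1$ forces $\gamma\le\theta$.

(b) Let $s=s_0\le s_1\le\cdots$ be the cyclic distances from $s$ to the elements of $\Omega$. An interval of length $2s_q$ contains $q+1$ elements, so $s_q\ge qh/2$. Since $n\ge2\Delta>6$, Lemma~\ref{lem:trig}(c) gives $|K(s_0)|\le1/4$. Since $h/2\le d/4$, concavity gives $S(s_1)\ge S(h/2)\ge\sqrt2\,\Delta$. For $q\ge2$ we have $s_q\ge\lceil(q-1)/2\rceil h$. Summing absolute values in \eqref{eq:normal} and using \eqref{eq:rowsum}, we get
\[
(1-\tau)\Lambda_s\le\sum_{t\in\Omega}|K(t-s)|\le\frac14+\frac{3}{4\Delta}+\tau .
\]
By \eqref{eq:mu}, $\tau\le\frac38\theta(1-3/\Delta)$. Therefore
\[
2\tau+\frac3{4\Delta}\le\frac{3\theta}4\Big(1-\frac3\Delta\Big)+\frac14\cdot\frac3\Delta\le\max\Big(\frac{3\theta}{4},\frac14\Big)\le\frac14+\frac\theta2 .
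\]
It follows that $(1-\tau)\Lambda_s\le(1+\theta)/2-\tau\le(1-\tau)(1+\theta)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W=(1-B)^{-1}\sqrt{(1+\mu)/(1-\mu)}$. Since $\mu>3/5$, we have $W\ge2/(1-B)$. Apply Lemma~\ref{lem:erc} with $\theta=B$. If $s\le\rho$, then $0\le K(s)\le\mu$, and so
\[
\frac{\|(\bI-\cP_\Omega)\bphi_s\|_2}{1-\Lambda_s}\le\frac{\sqrt{1-K(s)^2}}{(1-B)(1-K(s))}\le W .
\]
If $s>\rho$, the same ratio is at most $2/(1-B)\le W$. By \eqref{eq:sieve} we may use Lemma~\ref{lem:omp} with $\lambda=1-1/\Delta$. The theorem follows because $\sqrt{1+W^2}\le(1-B)^{-1}\sqrt{2/(1-\mu)}$.
\end{proof}

\subsubsection{Optimality of the guarantees}

We next show that both hypotheses of Theorem~\ref{thm:main} are close to necessary. For integer redundancy, the examples consist of mutually orthogonal atoms. For these, $\Lambda_1$ is a partial sum of the classical Lebesgue function of trigonometric interpolation.

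\begin{thm}\label{thm:converse}
Let $A>0$. In \textnormal{(a)} and \textnormal{(b)}, let $\rho$ be an integer that divides $h$.
\begin{itemize}
\item[(a)] If $B_0\ge1$, there is a $(k,h)$-separated $\balpha$, with all nonzero magnitudes equal to $A$, such that the first index chosen by OMP from $\bD\balpha$ is outside the support.
\item[(b)] If $B_0<1$, the same happens for $\bD\balpha+\be$ with some $\|\be\|_2\le\varepsilon$ whenever
\[
A<\frac{\varepsilon}{1-B_0}\sqrt{\frac{(1+\mu)(1-\rho/h)}{1-\mu}} .
\]
\item[(c)] If $d>kh$ and $A\le\varepsilon\sqrt{2/(1-\mu)}$, then no algorithm finds the support of every $(k,h)$-separated $\balpha$ with nonzero magnitudes $A$ from $\bD\balpha+\be$ for all $\|\be\|_2\le\varepsilon$.
\end{itemize}
\end{thm}

\begin{proof}
Let $\Omega$ consist of the first $k$ terms of $0,h,-h,2h,-2h,\dots$. Its atoms are orthonormal, and $|K(\pm jh-1)|=\sin a/S(jh\mp1)$ for $j\ge1$. The function $1/S$ is strictly convex on $(0,d)$, so $1/S(jh-1)+1/S(jh+1)>2/S(jh)$. If the last element $jh$ is unpaired, then $1/S(jh-1)>1/S(jh)$. Hence
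\[
\Lambda_1=\sum_{t\in\Omega}|K(t-1)|>\mu+\tau\sin a=1-(1-\mu)(1-B_0).
\]
Put $\alpha_t=A\sgn K(t-1)$ on $\Omega$. Then $|\bphi_t^*\bD\balpha|=A$ for $t\in\Omega$, while $\bphi_1^*\bD\balpha=A\Lambda_1$. This proves (a), and it proves (b) when $\Lambda_1>1$.

If $\Lambda_1\le1$, let $\bu=(\bI-\cP_\Omega)\bphi_1$. For $t\in\Omega\setminus\{0\}$ we have $|K(t-1)|\le1/S(h-1)\le1/\Delta$, and these numbers sum to at most $1-\mu$. Thus
\[
\|\bu\|_2^2\ge1-\mu^2-(1-\mu)/\Delta\ge(1-\mu^2)(1-1/\Delta).
\]
The noise $\be=\varepsilon\bu/\|\bu\|_2$ leaves the correlations on $\Omega$ unchanged. It raises the correlation with $\bphi_1$ to $A\Lambda_1+\varepsilon\|\bu\|_2$, which exceeds $A$ under the hypothesis of (b).

For (c), put the value $A$ at the indices $h+1,2h+1,\dots,(k-1)h+1$ and at one of the indices $0$ and $1$. Both choices are $(k,h)$-separated. The two signals are at distance $A\sqrt{2(1-\mu)}\le2\varepsilon$, so their midpoint is a possible observation of each.
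\end{proof}

By (c), the bound \eqref{eq:amp} is within the factor $(1-B)^{-1}(1-\rho/h)^{-1}$ of the best possible for any method. By (b), a factor that blows up at the threshold is unavoidable for OMP. We now state the threshold in a form that does not involve $n$.

\begin{cor}\label{cor:threshold}
For integers $\rho,k\ge2$, let $h^\star$ be the least $h$ such that, for all $n$ with $d=\rho n\ge kh$, OMP with $\varepsilon=0$ recovers the support of every $(k,h)$-separated $\balpha$ from $\bD\balpha$. Then, with $h_0$ as in \eqref{eq:h0},
\[
h_0-\rho<h^\star\le h_0+4\rho .
\]
\end{cor}

\begin{proof}
Put $\Delta_0=h_0/\rho$ and $\mu_0=\sin a/a$, so that $\Delta_0=L_k\sin a/(1-\mu_0)$. For $j\le k/2$, the quantity $S(jh)=n\sin(\pi j\Delta/n)$ increases with $n\ge k\Delta$. Hence
\begin{equation}\label{eq:tauL}
\tau\le L_k/\Delta,\qquad\text{with equality if }n=k\Delta .
\end{equation}
Since $L_k\ge1/2$, \eqref{eq:mu} gives $\Delta_0>1$. Take $\Delta=\lfloor\Delta_0\rfloor$ and $n=k\Delta$. Then $B_0\ge\Delta_0/\Delta\ge1$. The example of Theorem~\ref{thm:converse}(a) rules out this $h$ and all smaller ones, so $h^\star>\rho\lfloor\Delta_0\rfloor>h_0-\rho$.

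For the upper bound, write $\mu=\mu_0/\sigma$ with $\sigma=\sin(a/n)/(a/n)\ge1-a^2/(6n^2)$. Since $1-\mu_0\ge a^2/12$ and $n\ge2\Delta$,
\[
1-\mu\ge\sigma-\mu_0\ge(1-\mu_0)(1-2/n^2)\ge(1-\mu_0)\big(1-1/(2\Delta^2)\big).
\]
Thus $B\le\Delta_0/\big[(\Delta-3)(1-1/(2\Delta^2))\big]$, which is less than $1$ when $\Delta\ge\Delta_0+7/2$. Theorem~\ref{thm:main} gives $h^\star\le\lceil h_0+7\rho/2\rceil\le h_0+4\rho$.
\end{proof}

The bound \eqref{eq:tauL} does not use that $\rho$ is an integer. So for every $\rho\ge2$, Theorem~\ref{thm:main} applies once $h\ge C\rho^2\log k$ and the nonzero magnitudes exceed $C\rho\varepsilon$, with $C$ an absolute constant.

As an illustration, take the parameters $n=256$, $d=1024$, $k=8$ used in \cite{GNT15}. Evaluating \eqref{eq:B} gives $B<0.998$ at $h=48$ and $B_0>1.11$ at $h=32$. Noiseless recovery therefore always succeeds at separation $48$ and can fail at separation $32$. Proposition~\ref{prop:old} does not apply even at $h=100$. There the support $\{0,\pm102,\pm202,\pm302,402\}$ shows that $\eta>0.052$, and shifting its nonzero elements by $1$ and taking $s=1$ shows that $\eta'>0.952$. At $h=100$, Theorem~\ref{thm:main} accepts magnitudes $8.2\,\varepsilon$, whereas Proposition~\ref{prop:old} asks for more than $20\,\varepsilon$ at every separation.

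\subsection{Non-integer redundancy}

We finish with the case in which the phases $at$ can take almost any value modulo $\pi$. The critical value of $\tau$ is then no longer $(1-\mu)/\sin a$. Define
\[
\zeta:=|e^{\mathrm ia}-\mu|,\qquad\psi(v):=\max_{0\le\xi\le\pi/2}\sin\xi\,(1+v\cos\xi),\qquad\tau_*:=\int_0^{(1-\mu)/\zeta}\frac{dv}{\psi(v)} .
\]
The maximum is attained at $\cot\xi=u$, where $u\in[0,1)$ solves $v=u\sqrt{1+u^2}/(1-u^2)$. This substitution gives $\tau_*=4\operatorname{artanh}u-3u$, with $u$ taken at $v=(1-\mu)/\zeta$. Since $\psi\ge1$ and $\zeta\ge\sin a$,
\begin{equation}\label{eq:taustar}
\tau_*\le(1-\mu)/\sin a<3/8 .
\end{equation}
For $\rho$ near $4$ and large $n$, the first two quantities in \eqref{eq:taustar} are about $0.136$ and $0.141$.

\begin{thm}\label{thm:general}
\textnormal{(a)} There is an absolute constant $C\ge3$ such that, for all $\rho\ge2$ and $h>C\rho$, Theorem~\ref{thm:main} holds with $B$ replaced by $B_*:=\tau/\big(\tau_*(1-C\rho/h)\big)$.

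\textnormal{(b)} Consider a sequence of parameters $(n,d,k,h)$ along which $d/n$ tends to an irrational number, $h\to\infty$, and $\liminf\tau/\tau_*>1$. Then for all but finitely many terms there is a $(k,h)$-separated $\balpha$ such that the first index chosen by OMP from $\bD\balpha$ is outside the support.
\end{thm}

The proof replaces \eqref{eq:normal} by a triangular system, which amounts to a recursion in the plane. It then bounds the recursion by the usual verification argument of dynamic programming.

Let $V$ solve $V'=\psi(V)$ with $V(0)=0$. Since $\psi$ is nondecreasing and Lipschitz, $V$ is increasing and convex, and $V'$ is Lipschitz on $[0,1/2]$. By definition $V(\tau_*)=(1-\mu)/\zeta$. Write a $(k,h)$-separated set containing $0$ as $\{0,t_1,\dots,t_r\}$ with $|t_1|\le\dots\le|t_r|\le d/2$. Put $m_q=1/|S(t_q)|$ and $T_q=\sum_{p>q}m_p$, and define
\begin{equation}\label{eq:rec}
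z_0=e^{\mathrm ia}-\mu,\qquad\tilde c_q=\frac{\operatorname{Im}\big(e^{\mathrm iat_q}\,\overline{z_{q-1}}\big)}{S(t_q)},\qquad z_q=z_{q-1}-\tilde c_q\,e^{\mathrm iat_q}.
\end{equation}
Finally let $\xi_q=at_q-\arg z_{q-1}$ and
\[
\ell_q:=\psi(V(T_q))-|\sin\xi_q|+\sgn(t_q)\,V(T_q)\sin\xi_q\cos\xi_q .
\]
The definition of $\psi$ shows that $\ell_q\ge0$.

\begin{lem}\label{lem:rec}
If $\Delta\ge3$ and $\tau\le1/2$, then $0<|z_q|=O(a)$ for all $q$, and
\[
\Lambda_1=\mu+\zeta V(T_0)-\sum_{q=1}^r|z_{q-1}|\,m_q\ell_q+O(a\tau/\Delta),
\]
with absolute implied constants.
\end{lem}

\begin{proof}
We have $m_q\le1/(2\Delta)$ and $T_0\le\tau$. By \eqref{eq:rec},
\begin{equation}\label{eq:step}
|\tilde c_q|=m_q|z_{q-1}||\sin\xi_q|,\qquad z_q=z_{q-1}\big(1-\sgn(t_q)\,m_q\sin\xi_q\,e^{\mathrm i\xi_q}\big).
\end{equation}
Hence $0<|z_q|\le e^{\tau}\zeta=O(a)$ and $\tilde c_q=O(am_q)$.

\emph{Step 1: comparison with the exact solution.} Let $\tilde\bc=(\mu,\tilde c_1,\dots,\tilde c_r)$ and $\bb=\bD_\Omega^*\bphi_1$. We claim that $\|\bG\tilde\bc-\bb\|_1=O(a\tau/\Delta)$. Entry $0$ of this vector is $\sum_{q\ge1}K(t_q)\tilde c_q=O(a\tau/\Delta)$. By \eqref{eq:rec}, entry $p\ge1$ is
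\[
\sin a(t_p-1)\Big(\frac1{S(t_p)}-\frac1{S(t_p-1)}\Big)+\sum_{q\ge1,\,q\ne p}R_{pq}\tilde c_q,
\]
where
\[
R_{pq}:=K(t_p-t_q)-\mathbf 1_{q<p}\,\frac{\sin a(t_p-t_q)}{S(t_p)} .
\]
The first term is $O(am_p/\Delta)$, and these terms sum to $O(a\tau/\Delta)$.

For the second term, let $J_i=\{q:2^ih\le|t_q|<2^{i+1}h\}$ for $i\ge0$, and let $J_i^+=J_{i-1}\cup J_i\cup J_{i+1}$ with $J_{-1}=\varnothing$. Then $|J_i|\le2^{i+1}$, and $m_q$ is of exact order $2^{-i}/\Delta$ on $J_i^+$. Fix $q\in J_i$ and let $p\in J_l$. If $|l-i|\ge2$, then \eqref{eq:S} gives $|S(t_p-t_q)|\ge(2-\pi/2)2^{\max(i,l)}\Delta$. So for $l\le i-2$ we have $R_{pq}=K(t_p-t_q)=O(2^{-i}/\Delta)$, and for $l\ge i+2$ we have
\[
|R_{pq}|\le\frac{a|t_q|}{|S(t_p)|\,|S(t_p-t_q)|}=O\big(2^{i-2l}/\Delta\big).
\]
Thus $\sum_{p\notin J_i^+}|R_{pq}|=O(1/\Delta)$. For $p\in J_i^+$, the terms of $R_{pq}$ that carry the indicator have total size at most $\sum_{p\in J_i^+}m_p=O(1/\Delta)$. All of these contribute $O(1/\Delta)\sum_q|\tilde c_q|=O(a\tau/\Delta)$.

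What remains is the sum over $i$ of the vectors $(\bG-\bI)\tilde\bc_{J_i}$ restricted to $J_i^+$, where $\tilde\bc_{J_i}$ is $\tilde\bc$ set to zero outside $J_i$. By Cauchy--Schwarz and \eqref{eq:sieve}, the $i$th of these vectors has $\ell_1$ norm at most
\[
\frac{|J_i^+|^{1/2}\,\|\tilde\bc_{J_i}\|_2}{\Delta}=O\Big(\frac a\Delta\cdot\frac{|J_i^+|}{2^i\Delta}\Big)=O\Big(\frac a\Delta\sum_{p\in J_i^+}m_p\Big).
\]
Summing over $i$ proves the claim. By \eqref{eq:rowsum}, $\bG^{-1}$ has norm at most $2$ on $\ell_1$. Hence
\[
\Lambda_1=\mu+\sum_{q\ge1}|\tilde c_q|+O(a\tau/\Delta).
\]

\emph{Step 2: evaluation of the sum.} Let $\Phi_q=\sum_{1\le p\le q}|\tilde c_p|+|z_q|V(T_q)$, so that $\Phi_0=\zeta V(T_0)$ and $\Phi_r=\sum_{q\ge1}|\tilde c_q|$. From \eqref{eq:step} and the equation for $V$,
\begin{align*}
|z_q|&=|z_{q-1}|\big(1-\sgn(t_q)\,m_q\sin\xi_q\cos\xi_q+O(m_q^2)\big),\\
V(T_{q-1})&=V(T_q)+m_q\psi(V(T_q))+O(m_q^2).
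\end{align*}
Therefore $\Phi_q-\Phi_{q-1}=-|z_{q-1}|m_q\ell_q+O(am_q^2)$. Since $\sum_qm_q^2\le\tau/(2\Delta)$, summing over $q$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(a) If $B_*<1$, then $\tau<\tau_*<1/2$. Convexity gives $\zeta V(T_0)\le(1-\mu)\tau/\tau_*$, and \eqref{eq:taustar} gives $a\le\frac\pi2\sin a\le\frac\pi2(1-\mu)/\tau_*$. By Lemma~\ref{lem:rec} there is an absolute constant $C\ge3$ with
\[
\Lambda_1\le\mu+(1-\mu)\,\frac{\tau}{\tau_*}\Big(1+\frac C\Delta\Big)\le\mu+B_*(1-\mu).
\]
Also $B_1\le B_*$ by \eqref{eq:taustar}, so Lemma~\ref{lem:erc} covers every $s\ge2$ with $\theta=B_*$. The proof of Theorem~\ref{thm:main} uses $B$ only through these bounds, so it applies with $B_*$.

(b) Along the sequence, $\Delta\to\infty$ and $n\to\infty$. Hence $a$, $\mu$, $\zeta$ and $\tau_*$ converge to positive limits. Fix $T$ with $\lim\tau_*<T<\min(1/2,\liminf\tau)$, and let $k'\le k$ be the largest integer with $\tau(k',h)\le T$. The $q$th term of $\tau$ is at most $1/(q\Delta)$. So $\tau(k',h)\to T$ and $\tau(k,h)-\tau(k',h)\le k/(k'\Delta)$. It follows that $k'/k\to0$, and hence $k'h=o(d)$.

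Fix $\delta>0$. Since $a/\pi$ has an irrational limit, there is a fixed $N$ with the following property for all but finitely many terms: any $N$ consecutive multiples of $a$ come within $\delta$ of every angle modulo $\pi$. For $1\le q<k'$ let $\widehat T_q=\tau(k',h)-\tau(q+1,h)$, and let $\widehat\xi_q$ attain the maximum defining $\psi(V(\widehat T_q))$. Choose $t_1,\dots,t_{k'-1}$ in turn so that
\[
\sgn t_q=(-1)^{q+1},\qquad qN\le|t_q|-\lceil q/2\rceil h<(q+1)N,
\]
and so that $\xi_q$ is within $\delta$ of $-\sgn(t_q)\widehat\xi_q$ modulo $\pi$. This is possible because $z_{q-1}$ depends only on the earlier choices.

The numbers $|t_q|$ increase, points of equal sign differ by at least $h$, and $|t_q|=(1+O(N/h))\lceil q/2\rceil h=o(d)$. So $\Omega=\{0,t_1,\dots,t_{k'-1}\}$ is eventually $(k',h)$-separated. By concavity of $S$, $m_q=(1+o(1))/S(\lceil q/2\rceil h)$ uniformly in $q$. Hence $T_0\to T$, $T_q=\widehat T_q+o(1)$ and $\ell_q=O(\delta)+o(1)$, again uniformly. Lemma~\ref{lem:rec}, with $k'$ in place of $k$, gives
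\[
\Lambda_1\ge\mu+\zeta V(T)-O(\delta)-o(1).
\]
Since $\mu+\zeta V(\tau_*)=1$, $V'\ge1$ and $T>\lim\tau_*$, a small enough $\delta$ makes $\Lambda_1>1$ eventually.

We finish as in Tropp's converse \cite{Tro04}. Let $\bv$ be a vector of signs $\pm1$ with $\bv^*\bD_\Omega^\dagger\bphi_1=\Lambda_1$, and let $\balpha$ equal $\bG^{-1}\bv$ on $\Omega$ and zero elsewhere. Then $|\bphi_t^*\bD\balpha|=1$ for $t\in\Omega$, while $\bphi_1^*\bD\balpha=\Lambda_1>1$.
\end{proof}

\section{Conclusion}

We have found the separation that OMP needs for exact recovery in the overcomplete DFT dictionary. For integer redundancy it is known up to an additive error of $4\rho$, and for irrational limiting redundancy we have its leading constant. Its order is $\rho^2\log k$. This is a factor $\rho$ below the earlier guarantees, and a factor $\rho\log k$ above what suffices for $\ell_1$-minimization. Far above the threshold, OMP tolerates asymptotically as much noise as any algorithm can.

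Like Proposition~\ref{prop:old}, our results concern the projection step on noisy separated signals, and they do not by themselves prove that SSCoSaMP converges. They are also worst-case statements. The threshold for random signals, and the exact constant for a fixed rational redundancy that is not an integer, are not settled here.

\end{document}
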